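# The Overhead of Compressive Pattern Matching with Integer Masks on Dyadic Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many extra measurements are needed to reconstruct exactly the compressive measurements of the circular shifts of an image along a pattern. Shifting one mask costs an overhead of order $\sqrt m$ for $m$ measurements, and sinusoidal masks cost none. We show that integer-valued masks, such as those of a micromirror device, obey a trade-off.

Let the image be $N\times N$ with $N$ a power of two, let $m\le N^2/2$, and let the pattern meet three parity classes. We first prove that integer masks with overhead $b$ fail to see some image with $O((b+1)(b+1+m/N))$ nonzero pixels. They also approximate the identity with maximum error $\Omega(1/(b+1+m/N))$. We then give matching constructions from line sums and shifted masks. For a fixed pattern and $m$ at least a constant times $k$, the least value of $b+1$ with which integer masks see every $k$-sparse image has order $1+\min(\sqrt k,\,kN/m)$. For images with $N^6$ gray levels, the same holds for 0/1 masks up to logarithmic factors.

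## 1. Introduction

In compressive sensing, an image $x$ is known only through its inner products with a few masks. Some tasks can be carried out directly on these numbers. Rousseau, Helbert, Carré and Blanc-Talon [1] detect a spatial pattern $P$ in this way. They stack the shifts of the image along $P$ and look for a spectral signature in the stack. The *virtual* measurements of the stack must be reconstructed from *effective* measurements of the image. Their masks are the shifts of one mask by a set $E$, so that $|E+P|$ effective measurements give $|E|$ virtual ones. They optimize $E$ for rectangular patterns and obtain an overhead of order $\sqrt{|E|}$. They also suggest trying several masks.

Valsesia and Magli [2] use the same mechanism to filter one-dimensional signals, and partial Fourier matrices are used for shift retrieval in [3]. Fourier masks have a shift-invariant span and need no overhead, but their values are irrational. A micromirror device displays zeros and ones, or finitely many integer levels. We know of no earlier lower bound on the overhead that applies to arbitrary masks of this kind.

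In this paper, we determine the least overhead of integer masks. We assume exact reconstruction, a dyadic side $N$, a measurement rate of at most one half, and a fixed pattern meeting three parity classes. If $m$ masks must see every image with $k$ nonzero pixels, and $m$ is at least a constant times $k$, the least overhead $b$ satisfies

$$b+1\;\asymp\;1+\min\left(\sqrt k,\ \frac{kN}{m}\right).$$

So the square-root overhead of [1] has the optimal order when $k$ is proportional to $m$. It can be reduced when $k$ is much smaller, and it vanishes for $k\le m/(8N)$. We also treat the maximum error in the approximation of the identity, which is the criterion used in [1] to compare sensing matrices.

The lower bound rests on an arithmetic fact. The spectrum of a rational shift-invariant space is closed under Galois conjugation, so it is a union of discrete lines. Such spaces are those of the periodic Radon transform [4], whose null vectors are known as ghosts [5]. The difficulty is that a scheme is only almost invariant. General results on almost invariant subspaces [6] measure the defect over the whole group, which here is $O(bN)$ and too coarse. We instead separate an invariant part from a remainder of dimension $O(b^2)$. We then find more than $b^2$ independent ghosts on one small set of pixels.

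Section 2 sets up the model. Section 3 proves the lower bound. Section 4 gives the constructions and discusses the hypotheses, and Section 5 concludes. The longest proof is in the appendix.

## 2. Measurement schemes

### 2.1 Model and overhead

Let $N\ge 8$ be a power of two, $G=\mathbb Z_N^2$ and $n=N^2$. As in [1], every band is measured with the same masks, so we consider one band $x\in\mathbb R^G$. The shifts are $(Q_px)(z)=x(z-p)$ and the characters are $\chi_u(z)=e^{2\pi i\,u\cdot z/N}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. The letters $c$ and $C$ denote positive absolute constants.

A pattern is a set $P\subset\mathbb Z^2$ that contains $0$ and fits in a square of side $a+1$. It is *spanning* if it meets at least three of the four classes modulo 2. The three-pixel hook is spanning, as is every rectangle with both sides at least 2.

Let $W$ be the span of the effective masks. The virtual measurement $\langle v,Q_{-p}x\rangle=\langle Q_pv,x\rangle$ is determined by the effective ones for all $x$ if and only if $Q_pv\in W$. The following definition therefore covers every exact reconstruction method.

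**Definition 1.** A *scheme* for $P$ is a pair of subspaces $V\subset W\subset \mathbb R^G$ with $Q_pV\subset W$ for all $p\in P$. It has $m=\dim W$ masks and *overhead* $b=\dim W-\dim V$. It is *integer* if $W$ is spanned by integer masks, and *binary* if $W$ is spanned by 0/1 masks.

The ratio $\alpha(P)$ of [1] is $m/(m-b)$.

### 2.2 Quality of a scheme

**Definition 2.** Let $L\subset\mathbb R^G$ be a subspace.

- $\varepsilon(L)$ is the minimum of $\|\Gamma-I\|_\infty$ over all $n\times n$ matrices $\Gamma$ whose rows lie in $L$.
- $\operatorname{spark}(L)$ is the least number of nonzero pixels of a nonzero $x\perp L$.
- $\operatorname{spark}_{\mathbb Z}(L)$ is the same minimum over integer images with $\|x\|_\infty\le n^3$.

If the rows of $F$ span $L$, then $\varepsilon(L)=\min_A\|F^TA-I\|_\infty$, the error considered in [1]. The inequality $\operatorname{spark}_{\mathbb Z}(L)>k$ says that $L$ distinguishes any two images with gray levels $0,\dots,n^3$ that differ in at most $k$ pixels.

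All three measures are at least as good for $W$ as for $V$. We prove lower bounds for $W$ and guarantees for $V$.

**Lemma 2.1.** *The images supported on a set $S$ and orthogonal to $L$ form a space of dimension at most $|S|^2\varepsilon(L)^2$.*

*Proof.* Let $\Gamma$ attain $\varepsilon(L)$. Such images satisfy $\Gamma x=0$, so they are fixed by the $S\times S$ submatrix of $I-\Gamma$. A matrix that fixes a space of dimension $D$ has squared Frobenius norm at least $D$. ∎

### 2.3 Sinusoidal masks

We use a standard fact, known in coding theory as the footprint argument [7].

**(F)** *For every $U\subset G$ there is a down-set $\mathcal D\subset\{0,\dots,N-1\}^2$ with $|\mathcal D|=|U|$ such that $(\chi_u(e))_{u\in U,e\in\mathcal D}$ is invertible.*

Indeed, $u\mapsto\chi_u(e)$ is the monomial with exponent $e$ in two roots of unity. One keeps the monomials that are not, on $U$, combinations of lexicographically smaller ones.

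A down-set of size at most $k$ lies in $\{e:(e_1+1)(e_2+1)\le k\}$. Since $\chi_u(e)=\chi_e(u)$, the characters indexed by this set span all functions on any $k$ pixels. Their real and imaginary parts give a scheme for every pattern with

$$b=0,\qquad m\le 2k(1+\log k),\qquad \operatorname{spark}(V)>k.$$

No bound of the kind proved below can therefore hold for real masks.

## 3. A lower bound for integer masks

### 3.1 Almost invariant subspaces

Let $X,Y$ be commuting linear maps of $\mathbb Q^G$ with $X^N=Y^N=I$. For a subspace $T$, put

$$T^+=T+XT+YT,\qquad \partial T=\dim T^+-\dim T.$$

The first step of the next proof is the classical reduction of a singular matrix pencil, which goes back to Kronecker.

**Lemma 3.1.** *If $\partial V\le b$, then $V$ has a subspace $T$ of codimension at most $\binom b2$ that lies in an $X,Y$-invariant space $\mathcal I$ with $\dim\mathcal I\le\dim T+2bN$.*

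*Proof.* Call $T$ *thin* if $T^+=T+(X+\tau Y)T$ for some $\tau\in\mathbb Q$.

Suppose that $T$ is not thin, and let $\beta=\partial T\ge1$. Let $A,B:T\to T^+/T$ be induced by $X,Y$. No map $A+\tau B$ is onto, so the pencil has rank less than $\beta$ over $\mathbb Q(\tau)$. Hence there are linear forms $\phi_0\neq0,\phi_1,\dots,\phi_j$ on $T^+/T$ with

$$\Big(\sum_i\tau^i\phi_i\Big)(A+\tau B)=0 .$$

With $\phi_{j+1}=0$, this reads $\phi_0A=0$ and $\phi_iB=-\phi_{i+1}A$.

Let $s\le\beta$ be the dimension of the span of the $\phi_i$. Since $\phi_0A=0$, the common kernel $T'$ of the forms $\phi_iA$ has codimension at most $s-1$ in $T$. Every $\phi_i$ vanishes on $AT'+BT'$, so $\dim (T')^+\le\dim T+\beta-s$. Therefore

$$\dim T/T'\le\beta-1,\qquad \partial T'\le\beta-1 .$$

Start from $V$ and repeat this step. We reach a thin $T$ with $\partial T\le b$ after losing at most $(b-1)+\dots+1=\binom b2$ dimensions.

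Put $Z=X+\tau Y$, $T_0=T$ and $T_{d+1}=T_d^+$. The space $T_d$ is spanned by the $X^iY^jT$ with $i+j\le d$. Applying these monomials to $T^+=T+ZT$ gives $T_{d+1}=T_d+ZT_d$, so $T_d=T+ZT+\dots+Z^dT$. Thus $Z^d$ maps $T_1/T_0$ onto $T_{d+1}/T_d$, and $\dim T_d\le\dim T+bd$. The space $\mathcal I=T_{2N-2}$ contains every $X^iY^jT$, so it is invariant. ∎

### 3.2 Sparse invisible images

Let $M\ge2$ be a power of two. A vector of $\mathbb Z_M^2$ is *primitive* if one of its coordinates is odd. A *direction modulo $M$* is a class of primitive vectors under multiplication by odd integers. There are $3M/2$ directions, each containing $M/2$ vectors. They are represented by

$$L_M=\{(1,\lambda):0\le\lambda<M\}\cup\{(2\lambda,1):0\le\lambda<M/2\}.$$

Reduction to a smaller modulus $M'\ge 2$ is $(M/M')$-to-one on directions.

**Proposition 3.2.** *Consider an integer scheme for a spanning pattern, with $m\le n/2$, and put $\Lambda=b+1+m/N$. Then*

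$$\varepsilon(W)\ge\frac1{40\Lambda},\qquad \operatorname{spark}(W)\le256\,(b+1)\Lambda .$$

*If the scheme is binary, the second bound also holds for $\operatorname{spark}_{\mathbb Z}(W)$.*

*Proof.* We will find a set $S$ and $D\ge 1$ independent images supported on $S$, with entries in $\{0,\pm1\}$, whose span $K$ satisfies

$$\operatorname{rank}(W|_K)\le D/2,\qquad |S|\le256(b+1)\Lambda,\qquad |S|\le28\Lambda\sqrt D. \tag{1}$$

Here $W|_K$ is the space of linear forms that the masks induce on $K$. If $b>N/16$, take $S=G$ and $K=\mathbb R^G$. Assume from now on that $b\le N/16$.

*The invariant part.* Choose $p_0,p_1,p_2\in P$ distinct modulo 2. The vectors $p_1-p_0$ and $p_2-p_0$ have odd determinant, so they generate $G$. Let $X,Y$ be the corresponding shifts. The space

$$V'=\{v\in W:Xv\in W,\ Yv\in W\}$$

is defined over $\mathbb Q$ and contains $Q_{p_0}V$. Hence $\dim V'\ge m-b$ and $\partial V'\le b$. Lemma 3.1 gives a rational shift-invariant space $\mathcal I$ with

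$$\dim\mathcal I\le m+2bN,\qquad \dim(W+\mathcal I)/\mathcal I\le b+\binom b2=\binom{b+1}2. \tag{2}$$

Over $\mathbb C$, the space $\mathcal I$ is spanned by characters $\chi_u$, $u\in\Omega$. Being rational, it is stable under the automorphisms of $\mathbb Q(e^{2\pi i/N})$, which send $\chi_u$ to $\chi_{\sigma u}$ for odd $\sigma$. The primitive elements of $\Omega$ therefore form complete directions modulo $N$. The number of these directions is at most

$$\nu=2m/N+4b\le 5N/4 .$$

*Free directions.* Let $t$ be the least power of two that is at least $4(b+1)$. Let $M$ be the least power of two that is at least $\max(t,4\nu/5)$. Then

$$t\le M\le N,\qquad t\le8(b+1),\qquad M\le8\Lambda .$$

Call $\ell\in L_M$ *free* if no element of $\Omega$ reduces modulo $M$ into the direction of $\ell$. An imprimitive vector has an imprimitive reduction, so at least $3M/2-\nu\ge M/4$ directions are free.

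Identify $\mathbb Z_M^2$ with a subgroup of $G$ by $y\mapsto(N/M)y$. On this subgroup $\chi_u$ equals $y\mapsto e^{2\pi i\,u\cdot y/M}$. For a free $\ell$ and a multiple $s$ of $M/t$ with $0\le s<M/2$, define

$$x_{\ell,s}(y)=[\ell\cdot y\equiv s]-[\ell\cdot y\equiv s+M/2]\pmod M,$$

where brackets denote indicators. Extend it by zero outside the subgroup.

This function of $\ell\cdot y$ changes sign under translation by $M/2$. It is thus a combination of the characters of $\mathbb Z_M^2$ indexed by the odd multiples of $\ell$. It follows that $x_{\ell,s}\perp\mathcal I$, and that images with different $\ell$ are orthogonal. For a fixed $\ell$, the $t/2$ images have disjoint supports.

*A common support.* The image $x_{\ell,s}$ is supported on

$$S_\ell=\{y:\ell\cdot y\equiv0\bmod M/t\},\qquad |S_\ell|=tM .$$

This set depends only on the direction of $\ell$ modulo $M/t$, and it is the whole subgroup if $t=M$. So there are at most $3M/(2t)$ distinct sets. One of them, $S$, is shared by at least $t/6$ free directions.

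The corresponding images span a space $K\perp\mathcal I$ of dimension $D\ge t^2/12$. By (2),

$$\operatorname{rank}(W|_K)\le\binom{b+1}2\le\frac{t^2}{32}\le\frac D2 .$$

Also $|S|=tM\le64(b+1)\Lambda$ and $|S|/\sqrt D\le\sqrt{12}\,M\le28\Lambda$. This proves (1).

*Conclusion.* By (1), the images supported on $S$ and orthogonal to $W$ form a space of dimension at least $D/2$. This gives the bound on the spark. Lemma 2.1 gives $\varepsilon(W)\ge\sqrt{D/2}/|S|\ge1/(40\Lambda)$.

For a binary scheme, choose $R\le D/2$ of the 0/1 masks that span $W|_K$. In our basis of $K$, they give $R$ integer equations in $D\le n$ unknowns, with coefficients bounded by $n$. Siegel's lemma [8, Lemma D.4.1] provides a nonzero integer solution bounded by $(Dn)^{R/(D-R)}\le n^2$. The resulting image has entries bounded by $n^3$. ∎

For example, suppose that $\operatorname{spark}(V)\ge m/\theta$ with $\theta\ge1$. Since $N\ge\sqrt m$, the proposition gives

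$$b+1\ge\frac{\sqrt m}{512\,\theta}.$$

The dependence on the size of a square pattern also agrees with [1], where the overhead is about $2a\sqrt m$.

**Corollary 3.3.** *If $P$ is a square of side $a+1\ge2$, the bounds of Proposition 3.2 on $\varepsilon$ and $\operatorname{spark}$ hold for $V$ with $b/a$ in place of $b$.*

*Proof.* After translating $P$ and $V$, assume $P=\{0,\dots,a\}^2$. Enlarge $V$ to $\bigcap_{p\in P}Q_{-p}W$, which is rational. Let $X,Y$ be the unit shifts, $V_0=V$ and $V_{d+1}=V_d^+$. Since $V_a\subset W$, some $d<a$ has $\partial V_d\le b/a$. Apply Proposition 3.2 to the scheme $(V_d,V_{d+1})$ for the pattern $\{(0,0),(1,0),(0,1)\}$, and use $V\subset V_{d+1}$. ∎

## 4. Matching constructions

### 4.1 Line sums

Let $r$ be a power of two with $2\le r\le N$. Let $\mathcal R_r$ be the span of the indicators of the lines $\{z:\ell\cdot z\equiv s \bmod N\}$, for $\ell\in L_r$ and $s\in\mathbb Z_N$. This is a part of the periodic Radon transform [4]. Lines over finite fields are a known source of incoherent binary matrices [9]. Dyadic lines can meet in many points, so we correct for this with a filter.

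**Proposition 4.1.** *For every pattern, $V=W=\mathcal R_r$ is a binary scheme with $b=0$, $m\le3rN/2$ and $\varepsilon(V)\le4/(3r)$.*

*Proof.* Shifts permute the lines, so only the last claim needs proof. With $d$ running over powers of two, set

$$h(s)=\frac32[N\mid s]-\frac3{2n}\sum_{2\le d<N}d^2\,[d\mid s]-\frac2n,\qquad \kappa_r(z)=\frac1{|L_r|}\sum_{\ell\in L_r}h(\ell\cdot z).$$

Then $\kappa_r\in\mathcal R_r$. Since $\sum_{2\le d<N}d^2=(n-4)/3$, we have $\kappa_r(0)=1$.

Write $z\ne0$ as $gv$, with $v$ primitive and $g<N$ a power of two. Let $\pi_r(d)$ be the fraction of $\ell\in L_r$ with $d\mid\ell\cdot z$.

- If $d\le g$, then $\pi_r(d)=1$.
- If $d>g$, the condition selects one direction modulo $d/g$. So $\pi_r(d)=2g/(3d)$ when $d/g\le r$, and $\pi_r(d)\in\{0,2/(3r)\}$ otherwise.

In all cases $|\pi_r(d)-\pi_N(d)|\le2/(3r)$. For $r=N$ we get

$$\kappa_N(z)=\frac gN-\frac3{2n}\left(\frac{4g^2-4}3+\frac{2g}3(N-2g)\right)-\frac2n=0 .$$

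Hence $|\kappa_r(z)|\le\frac2{3r}\left(\frac32+\frac12\right)=\frac4{3r}$. The matrix $\Gamma_r$ with rows $Q_z\kappa_r$ has the required error. ∎

For example, on a $128\times128$ image, $r=16$ gives at most 3072 binary masks, an error of at most $1/12$, and no overhead for any pattern. The example in [1] spends 5001 masks on 4096 virtual measurements for a $6\times10$ pattern.

### 4.2 Shifted masks

Given a shift-invariant space $\mathcal R$, masks $f_1,\dots,f_q$ and a set $E\subset G$, put

$$V=\mathcal R+\operatorname{span}\{Q_ef_i:e\in E\},\qquad W=\mathcal R+\operatorname{span}\{Q_ef_i:e\in E+P\}. \tag{3}$$

This is a scheme. When $E=\{0,\dots,w-1\}^2$ with $w\le N$, it satisfies

$$\dim W\le\dim\mathcal R+q(w+a)^2,\qquad b\le q(2aw+a^2). \tag{4}$$

The method of [1] is the case $\mathcal R=0$, $q=1$. The next estimate is standard for Toeplitz matrices [10], and we include its proof for the torus.

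**Proposition 4.2.** *Let $\mathcal R$ be the constants, $q=1$ and $E\ne\emptyset$. For some 0/1 mask, the scheme (3) has $\varepsilon(V)\le5\sqrt{\log n/|E|}$.*

*Proof.* Take independent uniform signs $f(z)$ and use the mask $(1+f)/2$. The matrix

$$\Gamma(z,z')=\frac1{|E|}\sum_{e\in E}f(z-e)f(z'-e)$$

has its rows in $V$ and has unit diagonal. For $z\ne z'$, the element $d=z'-z$ has even order. So $G$ can be two-coloured with $y$ and $y+d$ always of different colours.

Split the sum according to the colour of $z-e$. Each part is a sum of independent signs. By Hoeffding's inequality, it exceeds $\sqrt{2|E|\log(8n^2)}$ in absolute value with probability at most $1/(4n^2)$. There are fewer than $2n^2$ parts, and $2\sqrt{2\log(8n^2)}\le5\sqrt{\log n}$. ∎

By Proposition 3.2, an error $\varepsilon$ requires $m\ge N/(80\varepsilon)$ or $b+1\ge1/(80\varepsilon)$. Binary masks attain both alternatives. Line sums attain the first up to a constant. Shifts by a square attain the second up to a factor $O(\sqrt{\log n})$, for a fixed pattern.

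### 4.3 Line sums combined with shifted masks

For the spark, there is an intermediate range in which the two kinds of masks are best used together.

**Proposition 4.3.** *Let $P$ be spanning, $k\ge1$, $1\le m\le n/2$ and $\omega=\min(\sqrt k,\,kN/m)$. Consider schemes with at most $m$ masks.*

1. *Every integer scheme with $\operatorname{spark}(V)>k$ has $b+1\ge\omega/512$. So does every binary scheme with $\operatorname{spark}_{\mathbb Z}(V)>k$.*
2. *If $m\ge2(a+2)^2k$, some integer scheme has $\operatorname{spark}(V)>k$ and $b\le16a(a+2)\,\omega$.*
3. *Let $q=\lceil C\log^3n\rceil$ with $C$ large enough. If $m\ge2q(a+2)^2k$, some binary scheme has $\operatorname{spark}_{\mathbb Z}(V)>k$ and $b\le16qa(a+2)\,\omega$.*

*If $k\le m/(8N)$, some binary scheme has $\operatorname{spark}(V)>k$ and $b=0$.*

The proof is in the appendix. The idea is that line sums leave only about $\omega^2$ invisible dimensions on any $k$ pixels. A square of shifts of side about $\omega$ removes them, and only its perimeter is charged to the overhead.

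### 4.4 Role of the hypotheses

Some condition on the pattern is needed. Suppose that $P\subset s\mathbb Z^2$ with $s\mid N$, and take $E=sG$ in Proposition 4.2. Then $b=0$, $m\le n/s^2+1$ and $\varepsilon(V)\le5s\sqrt{\log n}/N$. For $s$ of order $\sqrt N$ and large $N$, this violates the bound of Proposition 3.2.

Some condition on $N$ is also needed. For a large prime $N$, apply Theorem 3.1 of Lund and Potukuchi [11] to the Reed–Solomon code of degree one. It gives $r=\Theta(\sqrt N\log N)$ directions such that every set $S$ with $16\le|S|\le cN$ meets more than $|S|/2$ lines of one of these directions. One of those lines contains exactly one pixel of $S$. Smaller nonempty sets also have such a line, since the $r$ lines through a pixel are otherwise disjoint. These line sums have $b=0$, $m/N\le r$ and spark greater than $cN$, which again violates the bound.

## 5. Conclusions and perspectives

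For integer masks on dyadic images, we have determined the order of the overhead needed for exact reconstruction along a fixed spanning pattern, at rates up to one half. Shifted measurements have the optimal order when the spark is proportional to the number of masks. Adding line sums does better when the spark is much smaller. The constants are not optimized, and the lower bound is informative only for large images.

The constructions of Proposition 4.3 guarantee uniqueness, and we do not prove that they give stable recovery. The integer mask in part 2 may have very large entries, while part 3 is restricted to digitized images. Whether 0/1 masks attain the same trade-off for all real images remains open. So do the trade-offs for prime $N$ and for approximate reconstruction.

## Appendix. Proof of Proposition 4.3

The proof uses Lemmas A.1 and A.2, which follow it.

*Proof.* **Part 1.** Proposition 3.2 gives $k<512\max\big((b+1)^2,\ (b+1)m/N\big)$, which implies the claim.

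**Parameters for parts 2 and 3.** We distinguish two cases.

- *Case A: $m\le8N\sqrt k$.* Take $\mathcal R=0$ and $w=\lceil\sqrt k\rceil$.
- *Case B: $m>8N\sqrt k$.* Let $r\ge2$ be the largest power of two not exceeding $m/(3N)$. Take $\mathcal R=\mathcal R_r$ and $w=\lceil8kN/m\rceil$. Then $\dim\mathcal R\le m/2$ and $\|I-\Gamma_r\|_\infty<8N/m$.

If $k\le m/(8N)$, then $m\ge 8N$, so $\mathcal R_r$ can be chosen as in Case B. Lemma 2.1 gives $\operatorname{spark}(\mathcal R_r)>k$. This proves the last assertion, and parts 2 and 3 in this range.

Otherwise, the hypotheses give $k\le n/4$. In both cases we then have $w\le N/2$, $w\le2\sqrt k$ and $w\le16\omega$, together with

$$k\le wN/2,\qquad \dim\{x\perp\mathcal R:\operatorname{supp}x\subset S\}\le w^2\quad\text{whenever }|S|=k. \tag{5}$$

In Case B, the last inequality is Lemma 2.1.

We use the scheme (3) with $E=\{0,\dots,w-1\}^2$. By (4), its size and overhead are as claimed. It remains to choose the masks.

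Write $\hat x(u)=\sum_zx(z)\overline{\chi_u(z)}$ and $c_u=(\chi_u(e))_{e\in E}$. Let $\operatorname{rk}(U)$ be the rank of $\{c_u:u\in U\}$. Let $\Pi_U$ be the orthogonal projection onto the span of $\{\chi_u:u\in U\}$. We have

$$\big(\langle Q_ef,x\rangle\big)_{e\in E}=\frac1n\sum_u\hat f(-u)\,\hat x(u)\,c_u. \tag{6}$$

**Part 2.** Take $q=1$. Fix $S$ with $|S|=k$. Let $K$ be the complexification of the space in (5), and let $D=\dim K$. For $U\subset G$, put $K(U)=\{x\in K:\Pi_Ux=x\}$.

We use the trace argument of Donoho and Stark [12]. The $S\times S$ submatrix of $\Pi_U$ is positive semidefinite, has trace $k|U|/n$, and fixes $K(U)$. By (5) and Lemma A.1,

$$\dim K(U)\le\min\left(w^2,\frac{k|U|}n\right)\le\min\left(w^2,\frac{w|U|}{2N}\right)\le\operatorname{rk}(U). \tag{7}$$

Consider two matroids on the frequencies. The first is given by the vectors $c_u$, and the second by the forms $x\mapsto\hat x(u)$ on $K$. Edmonds' theorem [13] states that the largest common independent set of two matroids has size $\min_U\big(\operatorname{rk}_1(U)+\operatorname{rk}_2(U^c)\big)$. Here $\operatorname{rk}_2(U^c)=D-\dim K(U)$. By (7), there is a common independent set $J$ of size $D$.

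If $u\mapsto\hat f(-u)$ is the indicator of $J$, the map (6) is injective on $K$. Hence one of its $D\times D$ minors is a nonzero polynomial in the entries of $f$. The product of these polynomials over all $S$ is nonzero at some mask with nonnegative integer entries. For this mask, $\operatorname{spark}(V)>k$.

**Part 3.** Choose $f_1,\dots,f_q$ independently and uniformly in $\{0,1\}^G$. Let $\mathcal Z$ be the set of nonzero integer images $x\perp\mathcal R$ with at most $k$ nonzero pixels and $\|x\|_\infty\le n^3$.

For $x\in\mathcal Z$, the images $Q_{-e}x$, $e\in E$, span a space of dimension $\rho(x)=\operatorname{rk}(\operatorname{supp}\hat x)\ge1$. A subspace of codimension $\rho$ contains at most $2^{n-\rho}$ vectors of $\{0,1\}^G$, because its elements are determined by some $n-\rho$ coordinates. So

$$\Pr(x\perp V)\le2^{-q\rho(x)} .$$

We claim that at most $\exp(C'\rho\log^3n)$ elements of $\mathcal Z$ have $\rho(x)=\rho$, for an absolute constant $C'$.

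Suppose first that $\rho<w^2$. The support of $\hat x$ lies in the set $U$ of all $u$ such that $c_u$ belongs to the span of $\rho$ chosen independent columns. There are at most $n^\rho$ such sets. Each has $\operatorname{rk}(U)=\rho$, so Lemma A.1 and (5) give $k|U|/n\le\rho$. The columns of $\Pi_U$ have squared norm $|U|/n$. The claim follows from Lemma A.2(a) with $\Gamma=\Pi_U$ and $j=32\rho$.

Suppose now that $\rho=w^2$. In Case A, $|\mathcal Z|\le(n(2n^3+1))^k$ and $k\le w^2$. In Case B, every $x\in\mathcal Z$ is fixed by $\Gamma=I-\Gamma_r$, and $k\|\Gamma\|_\infty\le w$. Lemma A.2(b) applies with $j=\lceil128w^2\log(4n)\rceil$. This proves the claim.

The expected number of $x\in\mathcal Z$ orthogonal to $V$ is therefore at most

$$\sum_{\rho\ge1}\exp(C'\rho\log^3n)\,2^{-q\rho},$$

which is less than 1 when $C$ is large enough. ∎

**Lemma A.1.** *For $1\le w\le N$ and every $U\subset G$, we have $\operatorname{rk}(U)\ge\min\big(w^2,\ w|U|/(2N)\big)$.*

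*Proof.* Take $\mathcal D$ from (F) and put $\rho=|\mathcal D\cap E|\le\operatorname{rk}(U)$. If $\rho<w^2$, then $(w-1,w-1)\notin\mathcal D$. Every point of $\mathcal D\setminus E$ then lies on the extension of a row or a column of $E$ that is contained in $\mathcal D$. There are at most $\rho/w$ such rows and at most $\rho/w$ such columns. So

$$|U|=|\mathcal D|\le\rho+\frac{2\rho}w(N-w)\le\frac{2\rho N}w .\qquad∎$$

The last lemma iterates Maurey's empirical method, as used in compressive sensing in [14].

**Lemma A.2.** *Let $\Gamma$ be an $n\times n$ matrix and $j\ge1$ an integer. Assume one of the following:*

*(a) every column of $\Gamma$ has squared Euclidean norm at most $j/(32k)$;*

*(b) $\Gamma$ is real and $j\ge128k^2\|\Gamma\|_\infty^2\log(4n)$.*

*Then at most $\exp(Cj\log^2n)$ integer images with at most $k$ nonzero pixels satisfy $\|x\|_\infty\le n^3$ and $\Gamma x=x$.*

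*Proof.* Let $y$ be real with $\|y\|_1\le1$. Draw the vector $\operatorname{sgn}(y(z))\,\delta_z$ with probability $|y(z)|$, and the zero vector with the remaining probability. Let $\tilde y$ be the average of $j$ independent draws. Its mean is $y$, and it takes at most $(2n+1)^j$ values.

Under (a), $\mathbb E\|\Gamma(y-\tilde y)\|_2^2\le1/(32k)$. Under (b), Hoeffding's inequality gives $\|\Gamma(y-\tilde y)\|_\infty\le1/(8k)$ with probability at least $1/2$. In both cases we can fix $\tilde y$ so that $\Gamma(y-\tilde y)$ has Euclidean norm at most $(32k)^{-1/2}$ on every set of at most $2k$ pixels.

Consider a class of the images to be counted, of Euclidean diameter at most $R$, and a member $x_0$ of it. To each member $x$ attach $y=(x-x_0)/(\sqrt{2k}\,R)$, which has $\|y\|_1\le1$. Split the class according to $\tilde y$. If $x$ and $x'$ fall in the same part, then

$$x-x'=\Gamma(x-x')=\sqrt{2k}\,R\,\big(\Gamma(y-\tilde y)-\Gamma(y'-\tilde y)\big).$$

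Restricting to the support of $x-x'$ gives $\|x-x'\|_2\le R/2$.

The initial diameter is at most $2n^{7/2}$. After $O(\log n)$ splittings every class has diameter less than 1, and so contains at most one integer image. ∎
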